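# COMBINING DENSITY ESTIMATORS WITH A FEW EXTRA OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Suppose that several arbitrary density estimators are given at sample size $n$ and that $n+k$ observations are available for combining them. We determine which oracle inequalities for the Kullback–Leibler risk can be guaranteed. If $r$ is the risk of the best given estimator, data splitting adds a term of order $1/k$ to $r$. For $k\ge3$ and any $1/n\le\Delta\le1/k$, this term can be replaced by $\Delta+r/\{k(r+\Delta)\}$, up to an arbitrarily small power of $1/(k\Delta)$. No oracle inequality improves on this family. Consequently, three extra observations suffice to estimate a finite union of classes of minimax risk $r$ with risk $r^{1/2-o(1)}+O(1/n)$. The exponent $1/2$ is optimal, and with no extra observation the risk need not be small at all. Four extra observations suffice to match, up to a constant and a remainder of order $1/n$, the minimax $L_p$ norm of the loss for any $p>2$. For $p<2$ this takes a fixed fraction of the sample. Nothing is assumed about the densities or the estimators.

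*Key words and phrases.* Density estimation, aggregation of estimators, data splitting, oracle inequalities, minimax adaptation.

## 1. Introduction.

Yang (2000) asked whether an arbitrary list of density estimation strategies can be merged into one that does as well as the best of them. His mixture settles the matter for the cumulative Kullback–Leibler (K-L) risk. For the risk at a single sample size, his bound involves the risks of the given strategies at all smaller sample sizes, and his theorem on minimax adaptation therefore assumes regular rates of convergence.

The usual alternative is data splitting. One computes $M$ estimators from $n$ observations, freezes them, and runs the progressive mixture of Yang (2000) and Catoni (1997) on $k$ further observations. If $r(f)$ is the smallest of the $M$ risks at the true density $f$, the resulting risk is at most

$$r(f)+\frac{\log M}{k+1}.\tag{1}$$

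Aggregation of frozen estimators is well understood; see Tsybakov (2003), Lecué (2006), Juditsky, Rigollet and Tsybakov (2008) and, for deviation bounds, Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026). Averaging over splits preserves the guarantees for one split [Rigollet and Tsybakov (2007), Maillard, Arlot and Lerasle (2021)]. Splitting can be avoided for special families, such as projection estimators [Leung and Barron (2006)], kernel estimators [Goldenshluger and Lepski (2011)] and estimators close to models of controlled dimension [Baraud (2011)]. Limits on evaluating the risk of an arbitrary algorithm are studied by Luo and Barber (2024) and Nachum, Urbanke and Weinberger (2025). For combining arbitrary estimators of arbitrary densities, we know of no earlier improvement on the order of (1). The lower bounds for frozen estimators do not exclude one, because a combining method may reuse all $n+k$ observations.

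Splitting is harmless when risks vary slowly with the sample size. But a risk can fall abruptly, for instance at a recovery threshold in high dimension. Then few observations can be spared, and (1) says little even when $r(f)$ is tiny.

We characterize the bounds that can replace (1). There is a one-parameter family of them, indexed by the risk $\Delta$ that one accepts when a given estimator is exact. Unlike (1), they give small risk when $k$ is bounded. The converse covers every combining method, including all forms of cross-validation.

The main step shows that if two classes are confused with probability $\lambda$, then estimation within one of the classes fails with probability roughly $\lambda^2$ or more. We delete observations until some density has many distinct rivals in the other class. We then restore the observations and show that two of these rivals are sometimes confused with each other. This argument is in the spirit of the straight-line bound of Shannon, Gallager and Berlekamp (1967), which joins a list-decoding bound to a zero-rate bound. It also uses Le Cam's (1986) inequality for convex hulls and the information chain rule as in Barron (1987).

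### 1.1. *Some notation.*

The observations $X_1,X_2,\ldots$ are i.i.d. with density $f$ relative to a $\sigma$-finite measure $\mu$. We write $X^m=(X_1,\ldots,X_m)$, and $f^m$ for its density. Let

$$D(f\|g)=\int f\log\frac fg,\qquad \rho(f,g)=\int\sqrt{fg},\qquad h^2(f,g)=1-\rho(f,g).$$

The Hellinger distance $h$ is a metric, $h^2$ is jointly convex, $2h^2\le D$, and total variation is at most $\sqrt2\,h$.

The K-L risk of a strategy $\delta$ at sample size $m$ is $R(f;m;\delta)$. Given strategies $\delta_1,\ldots,\delta_M$ with $M\ge2$, let $\hat f_1,\ldots,\hat f_M$ be their estimators at size $n$, and put

$$r(f)=\min_{j\le M}R(f;n;\delta_j).$$

The minimax K-L risk of a class $\mathcal F$ is $R(\mathcal F;m)$. Finally, set

$$\varepsilon_1=4,\qquad \varepsilon_2=1,\qquad \varepsilon_k=0\quad\text{for }k\ge3.$$

Section 2 treats strategies and Section 3 treats function classes. Section 4 gives the example behind the lower bounds, Section 5 deals with Hellinger loss, and Section 6 contains the proofs.

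## 2. Combining estimation strategies.

### 2.1. *A family of oracle inequalities.*

**THEOREM 1.** *Let $1\le k\le n$, $1/n\le\Delta\le1/k$ and $\varepsilon>\varepsilon_k$. For any $M$ strategies there is a strategy $\delta^*$ such that, for every density $f$,*

$$R(f;n+k;\delta^*)\le r(f)+C_\varepsilon M^2\log M\left\{\Delta+(k\Delta)^{-\varepsilon}\,\frac1k\,\frac{r(f)}{r(f)+\Delta}\right\},\tag{2}$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

REMARKS. (i) For fixed $M$, the choice $\Delta=1/k$ gives the order of (1). Smaller values of $\Delta$ discount the splitting cost $1/k$ at densities where some strategy does well.

(ii) Only the estimators at size $n$ are used. They need not be stable or symmetric, and the strategies may be useless at size $n-1$.

(iii) The strategy $\delta^*$ is obtained from Bayes rules by a minimax argument. We do not give an efficient algorithm.

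### 2.2. *The converse.*

Call a nondecreasing function $\omega$ *attainable* for $(n,k,M)$ if, on every sample space and for any $M$ strategies, some $\delta^*$ satisfies $R(f;n+k;\delta^*)\le\omega(r(f))$ for all $f$.

**THEOREM 2.** *Let $\omega$ be attainable and put $\Delta=\omega(0)$. If $1\le k\le n$, then $\Delta\ge1/(96n)$ and, for all $r\ge0$,*

$$\omega(r)\ge\max\left\{r,\ \Delta,\ \frac{10^{-4}}k\min\left(1,\frac{(M-1)r}{\Delta}\right)\right\}.\tag{3}$$

*If $k=0$, then $\omega(r)\ge\log M$ for all $r>0$.*

Thus, for fixed $M$ and $k\ge3$, the functions

$$r+\Delta+\frac{r}{k(r+\Delta)},\qquad \frac1n\le\Delta\le\frac1k,$$

form the whole boundary of what is attainable, up to constants and the factor $(k\Delta)^{-\varepsilon}$.

For example, a bound of the form $Ar(f)+O(1/n)$ requires $A$ to be at least of order $n/k$, and $A$ of order $(n/k)^{1+\varepsilon}$ suffices. So the analogue of Yang's cumulative inequality for the individual risk holds with a bounded leading constant only when $k$ is proportional to $n$.

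We have not determined whether $(k\Delta)^{-\varepsilon}$ can be removed, nor the best exponents for $k=1,2$. The best dependence on $M$ is also left open, although (3) shows that it cannot be logarithmic.

## 3. Combining function classes.

No regularity of the minimax rates is required in this section.

**THEOREM 3.** *Let $1\le k\le n$, $0<r\le1/k$ and $\varepsilon>\varepsilon_k$.*

1. *If $R(\mathcal F_j;n)\le r$ for $j=1,\ldots,M$, then*
$$R\Big(\bigcup_j\mathcal F_j;\,n+k\Big)\le C_\varepsilon M^2\log M\left\{\frac{(kr)^{1/(2+\varepsilon)}}k+\frac1n\right\}.$$
2. *There are two classes with $R(\mathcal F_j;n)\le r$, one of them a single density, for which*
$$R(\mathcal F_1\cup\mathcal F_2;\,n+k)\ge\frac1{128}\sqrt{\frac rk}.$$

In particular, one extra observation already makes the risk of the union tend to zero as $r\to0$ and $n\to\infty$.

The square root is caused by rare failures of the given estimators. To see how much control of these is needed, define

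$$R_p(\mathcal F;n)=\inf_{\hat f}\sup_{f\in\mathcal F}\{ED(f\|\hat f)^p\}^{1/p}.$$

**THEOREM 4.**

1. *If $p>2$ and $4\le k\le n$, then for any $M$ classes,*
$$R\Big(\bigcup_j\mathcal F_j;\,n+k\Big)\le A\Big\{\max_jR_p(\mathcal F_j;n)+\frac1n\Big\}\tag{4}$$
*with $A=C_pM^2\log M$.*
2. *If $1\le p<2$, $1\le k\le n$, and (4) holds for all pairs of classes, then $k\ge cn$, where $c>0$ depends only on $A$ and $p$.*

## 4. An illustration.

Let $m,k\ge1$, $0<\beta\le1/(2k)$ and $0\le\tau\le\beta$. An observation is either a vector in $\{0,1\}^m$ or a *name* in $\{1,\ldots,m\}$. Under $f_0$ it is a vector of independent Bernoulli$(\beta)$ coordinates. Under $f_i$, $1\le i\le m$, it is the name $i$ with probability $\tau$. Otherwise it is drawn from $f_0$ and its $i$th coordinate is set to zero. Put

$$\nu=(1-\beta)^n,\qquad a=(m-1)\nu,\qquad b=(1-\tau)^n,$$

and assume $a\le1/2$. The choice of $\tau$ allows any $b\in[\nu,1]$.

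### 4.1. *The given strategies.*

The first strategy always returns $f_0$. The second returns $f_i$ if it sees the name $i$. If it sees no name, it finds the set $\mathcal Z$ of coordinates that vanish in all $n$ observations. It returns $f_i$ if $\mathcal Z=\{i\}$, returns $(1-\tau)f_0+\tau\,\mathrm{Unif}(\mathcal Z)$ if $|\mathcal Z|\ge2$, and returns $f_0$ if $\mathcal Z$ is empty.

Under $f_i$, no name appears with probability $b$. In that case $|\mathcal Z|-1$ is binomial with mean $a$. The loss vanishes if $|\mathcal Z|=1$, and otherwise it is at most $-\log(1-\beta)+\tau\log|\mathcal Z|\le3\beta(|\mathcal Z|-1)$. Hence

$$ED(f_i\|\hat f_2)\le3\beta ab,\qquad ED(f_i\|\hat f_2)^p\le2(3\beta)^pab\quad(1\le p\le2).\tag{5}$$

If $M$ strategies are allowed, divide the coordinates as evenly as possible among $M-1$ of them, and let each restrict $\mathcal Z$ to its own share. Then

$$r(f_0)=0,\qquad r(f_i)\le\frac{3\beta ab}{M-1}.\tag{6}$$

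### 4.2. *The difficulty of combining them.*

Let $\hat f$ be any estimator based on $n+k$ observations. Let $\Omega_i$ be the event that no name appears and that $i$ is the only coordinate vanishing throughout. These events are disjoint. Since $(1-\beta)^k\ge1/2$ and $a\le1/2$, the event $\Omega_i$ has probability at least $\nu/4$ under $f_0$ and at least $b/4$ under $f_i$.

Conditionally on $\Omega_i$, the sample has the same law under $f_0$ and $f_i$. Moreover,

$$h^2(f_0,\hat f)+h^2(f_i,\hat f)\ge\tfrac12h^2(f_0,f_i)\ge\beta/4.$$

Taking conditional expectations and averaging over $i$ gives

$$\frac{E_{f_0}h^2(f_0,\hat f)}{m\nu}+\frac{\max_{i\ge1}E_{f_i}h^2(f_i,\hat f)}{b}\ge\frac\beta{16}.\tag{7}$$

This is a constrained risk inequality of the kind used by Brown and Low (1996). The second strategy fails only when two rare events coincide: the name is missing, and a false coordinate vanishes. A combined estimator must pay for one of these events alone.

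## 5. A generalization to Hellinger loss.

The method also applies when all the given K-L risks are infinite. Let $r_H(f)=\min_jEh^2(f,\hat f_j)$.

**PROPOSITION 1.** *Under the conditions of Theorem 1, there is an estimator $\hat f$ based on $n+k$ observations such that, for every $f$,*

$$Eh^2(f,\hat f)\le8r_H(f)+C_\varepsilon M^2\log M\left\{\Delta+(k\Delta)^{-\varepsilon}\frac1k\,\frac{r_H(f)}{r_H(f)+\Delta}\right\}.$$

## 6. Proofs of the results.

The constants $c,C$ may change from line to line. They depend only on the exponents under discussion.

### 6.1. *Reduction to finite priors.*

The first lemma is a standard minimax argument.

**LEMMA 1.** *Let $\phi$ map densities to $[0,\infty]$. Suppose that, for each finitely supported prior $\Pi$, some estimator based on $m$ observations has Bayes risk at most $\sum_f\Pi(f)\phi(f)$. Then one estimator has risk at most $\phi(f)$ at every $f$. This holds for K-L loss and for squared Hellinger loss.*

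PROOF. Let $\mu_0$ be a probability measure equivalent to $\mu$. Let $\Psi$ consist of the $\psi\ge0$ in $L_2(\mu_0^m\times\mu)$ with $\int\psi(z,x)^2\mu(dx)\le1$ for almost every $z$. This set is convex and weakly compact.

Regard $\psi^2$ as an estimator, with loss $\int f\log(f/\psi^2)$ or $1-\int\sqrt f\,\psi$. Adding its missing mass increases neither loss. Both risks are nonnegative and convex in $\psi$. They are also lower semicontinuous in norm. For the second loss this follows from bounded convergence along a subsequence. For the first, use in addition Fatou's lemma on the nonnegative function $f\log(\sqrt f/\psi)-f+\sqrt f\,\psi$. Their sublevel sets are therefore weakly closed, so it suffices to satisfy finitely many constraints with finite $\phi(f)$.

For these densities, the finite vectors that dominate a risk vector form a nonempty, closed, convex, upward closed subset of the nonnegative orthant. If the vector of values of $\phi$ were outside this set, a probability vector $\Pi$ would separate it strictly from the set. A small perturbation makes $\Pi$ positive and preserves strict separation. This contradicts the hypothesis. □

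Now fix a finite prior $\Pi$ and a label $J(f)\in\{1,\ldots,M\}$ for each density in its support. Draw $F$ from $\Pi$, draw the observations from $F$, and write $J=J(F)$. Put

$$\ell=\lceil4k/5\rceil,\qquad N=n+\ell,$$

so that $\min(k,4)\le\ell\le k$. Given $X^N$, draw $G$ from the posterior independently of $F$. Then $(G,X^N)$ has the same law as $(F,X^N)$. Define

$$H=\min\{h^2(F,G),1/k\},\qquad w_j=P(J=j\mid X^N),\qquad W=2+\log(1/w_J).$$

**LEMMA 2.** *Some estimator based on $n+k$ observations has Bayes K-L risk at most $ED(F\|\hat f_J)+10E(WH)$ and Bayes Hellinger risk at most $8Eh^2(F,\hat f_J)+10E(WH)$. Also, for every event $A$ and $0<a<1$,*

$$E(W1_A)\le C_a(\log M)P(A)^a.\tag{8}$$

PROOF. Let $k'=k-\ell+1\ge k/5$, and let $Y$ consist of the $k'$ observations following $X^N$. Let $q$ be its density given $X^N$, and $q_j$ its density given $X^N$ and $J=j$. We use the fact that $q_j\le q/w_j$ implies

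$$D(q_j\|q)\le2\{2+\log(1/w_j)\}h^2(q_j,q)$$

[Birgé and Massart (1998), Lemma 5]. By joint convexity and $h^2(F^{k'},G^{k'})\le\min\{1,k'h^2(F,G)\}$, the conditional mutual information satisfies $I(J;Y\mid X^N)\le10k'E(WH)$. By the chain rule, some $m\in[N,n+k]$ has

$$I(J;X_{m+1}\mid X^m)\le10E(WH).$$

Use the predictive density $\hat q$ of $X_{m+1}$ given $X^m$. Let $\hat q_J$ be the predictive density when $J$ is also known. Then

$$ED(F\|\hat q)=ED(F\|\hat q_J)+I(J;X_{m+1}\mid X^m).$$

The first term on the right is at most $ED(F\|\hat f_J)$, since $\hat q_J$ is a Bayes rule.

For Hellinger loss, convexity gives $Eh^2(\hat q_J,\hat f_J)\le Eh^2(F,\hat f_J)$. Hence $Eh^2(F,\hat q_J)\le4Eh^2(F,\hat f_J)$. Now use $h^2(F,\hat q)\le2h^2(F,\hat q_J)+D(\hat q_J\|\hat q)$.

Finally, $P(w_J<y)\le My$. Integrating this tail bound gives $E(W1_A)\le P(A)\{3+\log(M/P(A))\}$, which implies (8). □

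### 6.2. *Facts about affinities.*

Suppose that $\rho(f,g)\le e^{-d}$, $h(f,f')\le2\gamma$ and $h(g,g')\le2\gamma$. Then $h(f',g')\ge(1-e^{-d})^{1/2}-4\gamma$, and so

$$\rho(f',g')\le e^{-d}+8\gamma\sqrt d.\tag{9}$$

**LEMMA 3** (Le Cam). *Suppose that $\rho\le\bar\rho$ on the product of the convex hulls of two finite sets of densities. Then, for nonnegative weights $a_f$ and $b_g$ on these sets,*

$$\int\Big(\sum_fa_ff^s\Big)^{1/2}\Big(\sum_gb_gg^s\Big)^{1/2}\le\bar\rho^{\,s}\Big(\sum_fa_f\Big)^{1/2}\Big(\sum_gb_g\Big)^{1/2}.$$

PROOF. Integrate the last coordinate with the others fixed, and use induction on $s$. □

The next lemma is a variant of the averaging argument behind the Plotkin and zero-rate bounds of coding theory.

**LEMMA 4.** *Let $f$ be a density. Let $g,g'$ be i.i.d. random densities with $\rho(f,g)\ge\rho_0>0$ almost surely. Then*

$$E\int\min(g,g')\ge\frac{\rho_0^2}{4\log(4/\rho_0)}.$$

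PROOF. On $\{f>0\}$ let $s(x,y)=P\{g(x)>y^2f(x)\}$. Then

$$\int f\int_0^\infty s\,dy\ge\rho_0,\qquad \int f\int_0^\infty2ys\,dy\le1,\qquad E\int\min(g,g')\ge\int f\int_0^\infty2ys^2\,dy.$$

Put $a=\rho_0/4$. In the first integral, the ranges $y<a$ and $y>1/a$ contribute at most $a$ and $a/2$. The Cauchy–Schwarz inequality on the remaining range gives

$$\frac{\rho_0^2}4\le\Big(\int f\int_0^\infty2ys^2\,dy\Big)\int_a^{1/a}\frac{dy}{2y}.\qquad\square$$

### 6.3. *Confusion between classes forces errors within a class.*

Let $\mathcal F,\mathcal G$ be subsets of the support of $\Pi$, possibly equal. Let $\hat f,\hat g$ be estimators based on $X^n$. Define

$$\alpha(u)=\max\big[P\{F\in\mathcal F,\ h^2(F,\hat f)>u\},\ P\{G\in\mathcal G,\ h^2(G,\hat g)>u\}\big].$$

**LEMMA 5.** *For each $0<\sigma<1$ there are $\eta,c_1,c_2>0$, depending only on $\sigma$, with the following property. Let $d>0$. Let $A$ be an event determined by $(F,G)$, of probability $\lambda>0$, on which*

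$$F\in\mathcal F,\qquad G\in\mathcal G,\qquad d\le-\log\rho(F,G)\le(1+\eta)d.$$

*Put $L=\log(e/\lambda)$ and $u=c_1\min(d,1)/L$. If $u\ge1/n$ and $\alpha(ue^{-2d})\le c_2\lambda$, then*

$$\alpha(u)\ge c_2\lambda^{2+7\sigma}\exp\{(2\ell-6-2\sigma\ell)d\}.$$

PROOF. Choose an integer $T$ so large that, with $S=14(T+1)$,

$$\exp\{\sigma(T/2-4)-1\}>136\,TS^2.\tag{10}$$

Take $\eta=\sigma/(9T)$, $c_1=\eta^2/64$ and $c_2\le1/(4S)$. Define

$$t=\lceil\sigma L/d\rceil,\qquad K=e^{td},\qquad\gamma=\sqrt u\,e^{-d},\qquad\bar\rho=e^{-(1-\eta)d},$$

$$\kappa=\frac{K^{-2-2\eta}}{4\log(4K^{1+\eta})},\qquad B=\lceil16T/\kappa\rceil.$$

Since $t\le2c_1/u$ and $\kappa\ge K^{-4}/8$, we have

$$Tt\le\frac1{150u}\le n,\qquad e^{\sigma L}\le K\le e^{\sigma L+d},\qquad B\le\frac{17T}\kappa\le136\,TK^4.\tag{11}$$

At *stage* $i\in\{0,\ldots,T\}$ we retain only the observations $Z_i=X^{n-it}$. Put

$$Q=P(\,\cdot\mid A),\qquad U_i=P(A\mid F,Z_i),\qquad V_i=P(A\mid G,Z_i).$$

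*Step 1: clusters.* Fix $Z_i=z$. Call $f\in\mathcal F$ *good* if $h(f,\hat f)\le\gamma$ with probability at least $3/4$ when $z$ is completed by $it$ observations from $f$. Define good members of $\mathcal G$ in the same way, using $\hat g$.

Suppose that $f,f'$ are good and $h(f,f')\le4\sqrt u$. The total variation between $f^{it}$ and $f'^{\,it}$ is at most $\sqrt{32Ttu}<1/2$. Some completion of $z$ therefore puts $\hat f$ within $\gamma$ of both densities, and $h(f,f')\le2\gamma$.

As $\gamma\le\sqrt u$, the relation $h\le2\gamma$ is thus an equivalence relation on the good members of $\mathcal F$. Call its classes *clusters*. Members of distinct clusters are more than $4\sqrt u$ apart. The same holds for $\mathcal G$. At stage $0$, each of $\mathcal F$ and $\mathcal G$ has at most one cluster.

*Step 2: lists.* Given $(F,Z_i)=(f,z)$, let the *list* of $f$ consist of the $B$ clusters of $\mathcal G$ most likely to contain $G$ under $Q$. Take all the clusters if there are fewer than $B$, and break ties by a fixed order. A cluster off the list has conditional probability at most $1/B$. Define the list of $g$ symmetrically. Let $A_i$ be the event that $F$ and $G$ are good at stage $i$ and that the cluster of each is on the list of the other. We claim that

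$$E_Q\big(1_{A_i}\sqrt{U_iV_i}\big)\le B\bar\rho^{\,\ell+it}.\tag{12}$$

Fix $z$, and fix clusters $\mathcal C\subset\mathcal F$ and $\mathcal D\subset\mathcal G$ that contain a pair allowed by $A$. Hellinger balls are convex. Hence, by (9), the affinity between members of their convex hulls is at most

$$e^{-d}+8\gamma\sqrt d\le e^{-d}(1+\eta d)\le\bar\rho.$$

Let $\mathcal C'$ consist of the members of $\mathcal C$ that list $\mathcal D$, and let $\mathcal D'$ consist of the members of $\mathcal D$ that list $\mathcal C$. The joint density $\pi(f,g,x)$ of $(F,G,X^N)$ has marginals $\Pi(f)f^N(x)$ and $\Pi(g)g^N(x)$. For $x$ extending $z$, the Cauchy–Schwarz inequality gives

$$\sum_{\mathcal C'\times\mathcal D'}\pi(f,g,x)\sqrt{U_i(f,z)V_i(g,z)}\le\Big(\sum_{\mathcal C'}\Pi(f)U_i(f,z)f^N(x)\Big)^{1/2}\Big(\sum_{\mathcal D'}\Pi(g)V_i(g,z)g^N(x)\Big)^{1/2}.$$

Integrate the last $\ell+it$ coordinates by Lemma 3. Then sum over pairs of clusters and integrate over $z$, using Cauchy–Schwarz again. Each $f$ belongs to at most $B$ of the sets $\mathcal C'$, and each $g$ to at most $B$ of the sets $\mathcal D'$. The result is at most

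$$B\bar\rho^{\,\ell+it}(EU_i\,EV_i)^{1/2}=B\bar\rho^{\,\ell+it}\lambda.$$

Division by $\lambda$ proves (12).

*Step 3: the first stage at which a list fails.* At each stage, each of the following seven events has $Q$-probability at most $1/S$:

- $F$ is not good; $G$ is not good. Markov's inequality bounds each probability by $4\alpha(\gamma^2)/\lambda$.
- $U_i<\lambda/S$; $V_i<\lambda/S$. Indeed, $Q(U_i<\lambda/S)=\lambda^{-1}E(U_i1\{U_i<\lambda/S\})$.
- $U_i>SU_{i-1}$; $V_i>SV_{i-1}$ (for $i\ge1$). Indeed, $E_Q(U_i/U_{i-1})\le\lambda^{-1}EU_i=1$.
- $A_i$ occurs and $\sqrt{U_iV_i}>SB\bar\rho^{\,\ell+it}$. This follows from (12).

With $Q$-probability at least $1/2$, none of these events occurs at any stage. In that case $A_0$ holds. But $A_T$ fails, since otherwise

$$\lambda/S\le SB\bar\rho^{\,Tt}\le136\,TSK^{4-T/2}.$$

This is incompatible with (10), because $\lambda\ge e^{-L}$, $K\ge e^{\sigma L}$ and $L\ge1$.

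At the first $i$ for which $A_i$ fails, $A_{i-1}$ holds. Hence

$$\max(U_i,V_i)\le v_i:=S^4B^2\bar\rho^{\,2\ell+2(i-1)t}/\lambda.$$

There are $T$ possible stages and two lists that can fail. Interchanging the two sides if necessary, we find a fixed $i\in\{1,\ldots,T\}$ with $Q(\Omega)\ge1/(4T)$, where

$$\Omega=\{G\text{ is good at stage }i,\ \text{its cluster is not on the list of }F,\ V_i\le v_i\}.$$

*Step 4: restoring the observations.* For $g\in\mathcal G$, let $\mathrm{err}(g,z)$ be the probability that $h^2(g,\hat g)>u$ when $z$ is completed by $it$ observations from $g$. Set it to zero for $g\notin\mathcal G$. Under $P$, the observations are i.i.d. from $G$ given $G$. Therefore

$$\alpha(u)\ge E\,\mathrm{err}(G,Z_i)\ge\frac1{v_i}E\big[V_i1\{V_i\le v_i\}\,\mathrm{err}(G,Z_i)\big]\ge\frac\lambda{v_i}E_Q\big[1_\Omega\,\mathrm{err}(G,Z_i)\big].\tag{13}$$

Consider the pairs $(f,z)$ with $Q(\Omega\mid F=f,Z_i=z)\ge1/(8T)$. The part of $\Omega$ on which $(F,Z_i)$ is such a pair has $Q$-probability at least $1/(8T)$. For such a pair, draw $g,g'$ independently from the $Q$-law of $G$ given $(f,z)$ and $\Omega$. Under this law each cluster has probability at most $8T/B\le\kappa/2$.

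Since $\rho(f^t,g^t)\ge K^{-1-\eta}$, Lemma 4 gives $E\int\min(g^t,g'^{\,t})\ge\kappa$. If $\chi$ is the indicator that $g,g'$ lie in different clusters, it follows that

$$E\Big[\chi\int\min(g^t,g'^{\,t})\Big]\ge\kappa/2.$$

No estimate is within distance $\sqrt u$ of members of two different clusters. Hence

$$\mathrm{err}(g,z)+\mathrm{err}(g',z)\ge\chi\int\min(g^{it},g'^{\,it})\ge\Big(\chi\int\min(g^t,g'^{\,t})\Big)^i.$$

Jensen's inequality gives $E\,\mathrm{err}(g,z)\ge(\kappa/2)^i/2$. By (13) and (11),

$$\alpha(u)\ge\frac{\lambda}{v_i}\,\frac{(\kappa/2)^i}{16T}\ge c\lambda^2\kappa^{i+2}K^{2(1-\eta)(i-1)}e^{2(1-\eta)\ell d}.$$

Now $\kappa\ge cK^{-2-3\eta}$. The resulting exponent of $K$ is $-6-\eta(5i+4)\ge-6-\sigma$. Using $K\le e^{\sigma L+d}$ and $2\eta\le\sigma$, and decreasing $c_2$ if necessary, we obtain the assertion. □

**LEMMA 6.** *Let $p\ge1$, $k_0=\min(k,4)$ and $s>\max(2,\ 6/k_0,\ 1+2p/k_0)$. Put $\theta=\sup_{v>0}v^p\alpha(v)$. For $0<\beta\le1/k$, the event*

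$$A_\beta=\{F\in\mathcal F,\ G\in\mathcal G,\ \beta/2<H\le\beta\}$$

*satisfies*

$$E(W1_{A_\beta})\le C(\log M)\min\big\{1,\ (\theta/\beta^p)^{1/s}+e^{-cn\beta}\big\}.\tag{14}$$

PROOF. Let $\lambda_0=P(A_\beta)>0$ and $L_0=\log(e/\lambda_0)$. The condition on $s$ is strict. By (8), it therefore suffices to prove, for each admissible $s$, that

$$\theta\ge c\beta^p\lambda_0^s\qquad\text{or}\qquad L_0\ge cn\beta.\tag{15}$$

We first remove pairs of very small affinity. Put

$$d_0=\frac{L_0+2}\ell,\qquad v=\frac{e^{-2d_0}}{64\ell^2d_0}\ge\frac{c\beta\lambda_0^{2/\ell}}{L_0}.$$

If $\alpha(v)>\lambda_0/8$, then $\theta\ge c\beta^p\lambda_0^{1+2p/\ell}L_0^{-p}$ and (15) holds. Assume that $\alpha(v)\le\lambda_0/8$.

Given $X^n$, consider the Hellinger balls of radius $\sqrt v$ around $\hat f$ and $\hat g$. If they contain a pair with affinity below $e^{-d_0}$, then (9) bounds all affinities between them by $e^{-d_0}(1+1/\ell)$. Apply Cauchy–Schwarz and Lemma 3 to the last $\ell$ observations, as in Step 2. This gives

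$$P\{h^2(F,\hat f)\le v,\ h^2(G,\hat g)\le v,\ \rho(F,G)<e^{-d_0}\}\le e^{1-\ell d_0}<\lambda_0/4.$$

Thus $-\log\rho(F,G)\le d_0$ on a part of $A_\beta$ of probability at least $\lambda_0/2$. On this part,

$$\beta/2<-\log\rho(F,G)\le8L_0\beta.$$

For the upper bound, use $-\log\rho\le2h^2\le2\beta$ if $\beta<1/(2k)$, and use $d_0\le8L_0\beta$ otherwise.

Fix a small $\sigma$ and take $\eta$ from Lemma 5. At most $CL_0$ intervals of the form $[d,(1+\eta)d]$ cover this range. One of them yields an event $A$ as in Lemma 5, with

$$c\lambda_0/L_0\le\lambda\le\lambda_0,\qquad\beta/2\le d\le d_0,\qquad u\ge c\beta/L_0.$$

There are three cases.

If $u<1/n$, then $L_0\ge cn\beta$.

If $\alpha(ue^{-2d})>c_2\lambda$, then $\theta\ge c\beta^p\lambda_0^{1+2p/\ell}L_0^{-p-1}$.

Otherwise Lemma 5 applies. Since $\ell d\le L_0+2$, it gives

$$\theta\ge c\beta^p\lambda_0^{\max(2,\,6/\ell)+9\sigma}L_0^{-p-2-7\sigma}.$$

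Recall that $\ell\ge k_0$, and that any fixed power of $L_0$ is bounded by a constant times any fixed negative power of $\lambda_0$. For small enough $\sigma$, each case gives (15). □

### 6.4. *Completion of the proofs.*

PROOF OF THEOREM 1 AND PROPOSITION 1. By Lemma 1, it suffices to prove the average of (2) under a finite prior on whose support $r(f)<\infty$. Let $J(f)$ be the index of a best strategy at $f$. Put

$$\zeta=E\frac{r(F)}{r(F)+\Delta},\qquad x=k\Delta,\qquad s=2+\varepsilon.$$

Then $P\{r(F)>\Delta\}\le2\zeta$ and $E[r(F)1\{r(F)\le\Delta\}]\le2\Delta\zeta$.

We bound $E(WH)$. By (8), the event $\max\{r(F),r(G)\}>\Delta$ contributes at most

$$C(\log M)\,\zeta^{1/(1+\varepsilon)}/k.$$

For the complement, let $\mathcal F_j$ consist of the densities in the support with $J(f)=j$ and $r(f)\le\Delta$. Apply Lemma 6 with $p=1$ to each pair $(\mathcal F_j,\mathcal F_{j'})$ and the estimators $\hat f_j,\hat f_{j'}$. The condition on $s$ is exactly $\varepsilon>\varepsilon_k$, and Markov's inequality gives $\theta\le2\Delta\zeta$. Multiply (14) by $\beta$, and sum over $\beta=2^{-i}/k$, $i\ge0$, and over all pairs. The total is at most

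$$CM^2(\log M)\{(x\zeta)^{1/s}/k+1/n\}.$$

The weighted arithmetic–geometric mean inequality shows that both $\zeta^{1/(1+\varepsilon)}$ and $(x\zeta)^{1/s}$ are at most $x+x^{-\varepsilon}\zeta$. Since $\Delta\ge1/n$,

$$E(WH)\le CM^2(\log M)\{\Delta+x^{-\varepsilon}\zeta/k\}.$$

Lemma 2 now gives the required Bayes bound. For Proposition 1, repeat the argument with $r_H$ in place of $r$ and use the Hellinger parts of Lemmas 1 and 2. □

PROOF OF THEOREM 2. Let $k\ge1$, and use the example of Section 4. With $m=1$, $\tau=0$ and $\beta=1/(2n)$, we have $a=0$ and $\nu\ge1/2$. Then (6) and (7) give $3\Delta\ge1/(32n)$.

We next prove the bound by the last term of (3). It is trivial if $\Delta>1/(128k)$. Otherwise take $\beta=1/(2k)$ and $m=\lceil64k\Delta/\nu\rceil$. Then $a\le64k\Delta\le m\nu$ and $a\le1/2$. By (6) and (7),

$$\omega\Big(\frac{96\Delta b}{M-1}\Big)\ge\frac b{64k}\qquad\text{for }\nu\le b\le1.$$

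For $b<\nu$ we have $b\le e^{-n/(2k)}\le k/n$, so the left side is at least $\Delta\ge b/(96k)$. Taking $b=\min\{1,(M-1)r/(96\Delta)\}$ proves the claim.

To see that $\omega(r)\ge r$, choose a distribution on a finite cyclic group with K-L divergence $r$ from the uniform one. Observe a uniform index $I\in\{1,\ldots,m\}$ together with a draw from this distribution shifted by an unknown $\vartheta_I$. The uniform estimator has risk $r$. Under independent uniform shifts, the Bayes risk at size $n+k$ is at least $r\{1-(n+k)/m\}$. Let $m\to\infty$.

For $k=0$, take a large prime $q$. Consider the uniform distributions on graphs of polynomials over $\mathbb F_q$ of degree $n$ whose leading coefficient is some $j\in\{1,\ldots,M\}$. Strategy $j$ interpolates with leading coefficient $j$ if the $n$ abscissae are distinct, and otherwise returns the uniform distribution on $\mathbb F_q^2$. Thus $r(f)\le n^2(\log q)/q$ on this family.

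Under the uniform prior, if the first $n+1$ abscissae are distinct, the last ordinate is uniform on $M$ values given everything else observed. The Bayes risk at size $n$ is therefore at least $\{1-(n+1)^2/q\}\log M$. Let $q\to\infty$. □

PROOF OF THEOREM 3. For the first part, choose estimators with risk at most $2r$ on their classes. Apply Theorem 1 with

$$k\Delta=\max\{(kr)^{1/(2+\varepsilon)},\ k/n\}.$$

Both $r$ and $(k\Delta)^{-1-\varepsilon}r$ are then at most $\Delta$.

For the second part, let $0<\lambda\le1/2$. In Section 4 take $\beta=1/(2k)$, $m=\lceil\lambda/\nu\rceil$ and $b=\max(\lambda,\nu)$. Then $a\le\lambda$ and $ab\le\lambda^2$, since $a=0$ when $\lambda\le\nu$. Let $\mathcal F_1=\{f_0\}$ and $\mathcal F_2=\{f_1,\ldots,f_m\}$. By (5) and (7),

$$R(\mathcal F_2;n)\le\frac{3\lambda^2}{2k},\qquad R(\mathcal F_1\cup\mathcal F_2;n+k)\ge\frac\lambda{64k}.\tag{16}$$

Take $\lambda=\sqrt{kr}/2$. □

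PROOF OF THEOREM 4. Let $r>\max_jR_p(\mathcal F_j;n)$, and choose estimators whose losses have $L_p$ norm at most $r$ on their classes. For a finite prior on the union, let $J(f)$ index a class containing $f$.

Since $p>2$ and $k\ge4$, Lemma 6 applies to each pair of label classes with some $s\in(1+p/2,\,p)$ and with $\theta\le r^p$. As $p/s>1$, summation over $\beta=2^{-i}/k$ gives

$$\sum_\beta\beta\min\{1,\ (r/\beta)^{p/s}+e^{-cn\beta}\}\le C(r+1/n).$$

Hence $E(WH)\le CM^2(\log M)(r+1/n)$, and Lemmas 1 and 2 prove the first part.

For $1\le p<2$, the classes in (16) satisfy $R_p(\mathcal F_j;n)\le3\lambda^{2/p}/k$ by (5). So (4) implies

$$\frac\lambda{64k}\le A\Big(\frac{3\lambda^{2/p}}k+\frac1n\Big).$$

Choose $\lambda\le1/2$, depending only on $A$ and $p$, so that $3A\lambda^{2/p}\le\lambda/128$. Then $k\ge\lambda n/(128A)$. □

## REFERENCES

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* **151** 353–401.

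BARRON, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation* (T. M. Cover and B. Gopinath, eds.) 85–91. Springer, New York.

BIRGÉ, L. and MASSART, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4** 329–375.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CATONI, O. (1997). The mixture approach to universal model selection. Technical report, École Normale Supérieure, Paris.

COMPTON, S., LUGOSI, G., MOURTADA, J., QIAN, J. and ZHIVOTOVSKIY, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

GOLDENSHLUGER, A. and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

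JUDITSKY, A., RIGOLLET, P. and TSYBAKOV, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36** 2183–2206.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

LECUÉ, G. (2006). Lower bounds and aggregation in density estimation. *J. Mach. Learn. Res.* **7** 971–981.

LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

LUO, Y. and BARBER, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

MAILLARD, G., ARLOT, S. and LERASLE, M. (2021). Aggregated hold-out. *J. Mach. Learn. Res.* **22**. arXiv:1909.04890.

NACHUM, I., URBANKE, R. and WEINBERGER, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

RIGOLLET, P. and TSYBAKOV, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16** 260–280.

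SHANNON, C. E., GALLAGER, R. G. and BERLEKAMP, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I and II. *Inform. and Control* **10** 65–103, 522–552.

TSYBAKOV, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines* 303–313. Springer, Berlin.

YANG, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* **28** 75–87.
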